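# SPECTRAL RECOVERY IN DIRECTED LAPLACIAN LEARNING, ONE FEATURE AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the recovery theorem for the Directed Augmented Lagrangian Laplacian Objective (DALLO). The theorem says that the ordered bottom eigenfunctions, up to sign, are locally asymptotically stable and that all other equilibria are linearly unstable. The existing proof changes coordinates, classifies every equilibrium, and then cites a solution of the eigenvalue problem for the coupled Jacobian. The proof given here needs none of these steps. It writes the equations of a single feature, with its predecessors held at their targets, in the eigenbasis supplied by the hypothesis. Instability then follows from one scalar equation, and stability from matrices of size at most two. A separate argument identifies the exact basins of attraction and shows that recovery holds from almost every initialization.

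## 1 INTRODUCTION

The low-frequency eigenfunctions of a Markov chain are useful state features in reinforcement learning, and they can be learned by minimizing a sampled Dirichlet energy (Wu et al., 2019). The energy alone determines only their span. The augmented Lagrangian Laplacian objective (ALLO) of Gomez et al. (2024) singles out the individual eigenfunctions by means of dual variables and stop-gradients. Anonymous (2026) adapts it to non-reversible chains, with the Laplacian of Chung (2005) as target, and calls the result DALLO.

The main theorem of Anonymous (2026, Theorem 1) determines which equilibria of DALLO are stable. Its proof classifies all equilibria by induction, conjugates the weighted dynamics to Euclidean ones, and invokes Gomez et al. (2024, Appendix A.4), where most of the work is done. That appendix assembles the Jacobian of the whole system at an arbitrarily permuted eigenbasis and expands an unknown eigenvector of it. The resulting equations couple different features and are solved by cases.

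We replace this chain of arguments by one lemma about one feature. No feature is influenced by later ones, so the derivatives that couple features have no effect on the spectrum and need not be computed. An unwanted equilibrium is already unstable at its first wrong feature, so the later features need not be identified. The complete proof is Appendix A. Beyond elementary linear algebra, it uses only the principle of linearized stability.

We also show that the same triangular structure determines the global behavior of the flow. That result plays no part in the short proof.

## 2 RELATED WORK

**Stability of Laplacian objectives.** The closest earlier proof is that of Gomez et al. (2024, Lemma 2 and Theorem 1). They motivate the stop-gradient as a way of solving for the features in sequence, although their stability calculation treats the coupled system. Their theorem is stated for a simple spectrum, whereas Anonymous (2026) allows repetitions among the unselected eigenvalues, as we do. The sufficient condition $b>\lambda_k$ used below already appears in their appendix.

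**Triangular eigenvector iterations.** Analyzing one component with its predecessors held fixed goes back at least to Sanger (1989). Gao et al. (2020, Theorem 3.1) use a block triangular Jacobian, and test instability at the first wrong column, for an eigensolver without dual variables. Their diagonal blocks are symmetric, and they classify all fixed points beforehand. Gao et al. (2021) prove global convergence of that solver.

**Lyapunov functions for principal components.** Our global argument combines familiar ingredients: the squared error of the multipliers (Arrow et al., 1958), decreasing weights (Brockett, 1991; Wang et al., 2021), and log-determinant Lyapunov functions (Plumbley, 1995). Liu & Liu (2022) describe the stable manifolds of Oja's flow through minors of the initial condition.

Thus the triangular viewpoint is established. What we add is a reduction of the primal–dual system in which one set of scalar equations both identifies a feature and decides its stability, together with a Lyapunov function for the full flow.

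## 3 BACKGROUND

**Setting.** Let $P_\pi$ be an ergodic transition matrix on $n$ states, with stationary distribution $d^\pi>0$, and put $D_\pi=\operatorname{diag}(d^\pi)$. Inner products, norms and gradients of functions refer to $\langle f,g\rangle=f^\top D_\pi g$. The adjoint of $P_\pi$ is $P_\pi^{\mathrm{rev}}=D_\pi^{-1}P_\pi^\top D_\pi$, which is stochastic because $d^\pi$ is stationary. For $\gamma\in[0,1)$, the DALLO operator is

$$H=\widetilde L_{\mathrm{alt}}=I-(1-\gamma)\sum_{t\ge1}\gamma^{t-1}P_{\mathrm{alt}}^t,\qquad P_{\mathrm{alt}}=\tfrac12\left(P_\pi+P_\pi^{\mathrm{rev}}\right).$$

The matrix $I-H$ is an average of self-adjoint stochastic matrices. Hence $H$ has an orthonormal eigenbasis $u_1,\dots,u_n$ with eigenvalues in $[0,2]$. Following Anonymous (2026), who writes $\lambda_i^\gamma$ for these eigenvalues, we fix $1\le k<n$ and assume throughout that

$$0=\lambda_1<\dots<\lambda_k<\lambda_{k+1}\le\dots\le\lambda_n. \tag{1}$$

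**The objective and its dynamics.** For features $f_1,\dots,f_k$, dual variables $(\beta_{ji})_{1\le i\le j\le k}$ and $b>0$, DALLO is

$$\sum_{j=1}^k\langle f_j,Hf_j\rangle+\sum_{j=1}^k\sum_{i\le j}\left(\beta_{ji}c_{ji}+b\,c_{ji}^2\right),\qquad c_{ji}=\langle f_j,[\![f_i]\!]\rangle-\delta_{ji}.$$

The stop-gradient $[\![f_i]\!]$ has the value $f_i$ but counts as a constant when the update is formed, even if $i=j$. Descent in $f$ and ascent in $\beta$ give

$$\dot f_j=-2Hf_j-\sum_{i\le j}(\beta_{ji}+2b\,c_{ji})f_i,\qquad \dot\beta_{ji}=c_{ji}=\langle f_j,f_i\rangle-\delta_{ji}. \tag{2}$$

This is a polynomial differential equation, and all derivatives from now on are ordinary ones.

**Linearized stability.** A matrix is *Hurwitz* if all its eigenvalues have negative real part. A real $2\times2$ matrix with negative trace and positive determinant is Hurwitz. An equilibrium of a $C^1$ vector field is locally asymptotically stable if its Jacobian is Hurwitz. It is called *linearly unstable* if its Jacobian has an eigenvalue with positive real part, and it is then not stable (Khalil, 2002, Theorem 4.7).

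## 4 RECOVERY ONE FEATURE AT A TIME

### 4.1 The single-feature problem

Group the variables into *stages* $z_j=(f_j,\beta_{j1},\dots,\beta_{jj})$, and let $J_j=\partial\dot z_j/\partial z_j$. Call stage $j$ *correct* if

$$f_j=\pm u_j,\qquad \beta_{jj}=-2\lambda_j,\qquad \beta_{ji}=0\quad(i<j).$$

The following lemma describes a stage whose predecessors are correct.

**Lemma 1.** *Let $b>\lambda_k$ and $j\le k$. Consider an equilibrium of (2) at which stages $1,\dots,j-1$ are correct. If stage $j$ is correct, then $J_j$ is Hurwitz. Otherwise $J_j$ has a positive eigenvalue.*

The proof, in Appendix A.1, turns on the single coefficient $\langle f_j,u_j\rangle$. If it vanishes, it is an unstable coordinate. If it does not, the equilibrium equations force the stage to be correct.

### 4.2 Recovery guarantees

For $\varepsilon\in\{-1,1\}^k$, let $z^\varepsilon$ be the point with $f_j=\varepsilon_ju_j$ and $\beta_{ji}=\beta^\star_{ji}:=-2\lambda_j\delta_{ji}$. These are the points at which every stage is correct. Lemma 1 yields the full statement of Anonymous (2026, Theorem 1).

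**Theorem 1.** *Let $b>2$, or more generally $b>\lambda_k$. Each $z^\varepsilon$ is a locally asymptotically stable equilibrium of (2), and every other equilibrium is linearly unstable. In particular, the $z^\varepsilon$ are the only locally asymptotically stable equilibria.*

Appendix A.2 contains the deduction.

### 4.3 Basins of attraction

Theorem 1 does not exclude periodic or unbounded trajectories. To describe the global behavior, define the leading minors

$$\Delta_0=1,\qquad \Delta_j(f)=\det\big(\langle u_m,f_i\rangle\big)_{m,i\le j}\quad(1\le j\le k).$$

**Theorem 2.** *Let $b>2$. A solution of (2) exists for all $t\ge0$ and converges to $z^\varepsilon$ if and only if*

$$\varepsilon_1\cdots\varepsilon_j\,\Delta_j(f(0))>0\qquad\text{for } j=1,\dots,k. \tag{3}$$

We prove this in Appendix B. Condition (3) does not involve the initial dual variables. It holds for exactly one $\varepsilon$ unless the nonzero polynomial $\Delta_1\cdots\Delta_k$ vanishes at $f(0)$. The flow therefore recovers the ordered eigenfunctions and their eigenvalues from Lebesgue-almost every initialization.

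## 5 CONCLUSION

The recovery theorem for DALLO reduces to the equations of one feature in a fixed eigenbasis, and the signs of $k$ minors decide which stable equilibrium is reached. Apart from (1), the proofs use only that $H$ is self-adjoint with spectrum in $[0,2]$, so they apply to ALLO as well. Like the original theorem, both results concern the exact continuous-time flow in function space. Sampling noise and neural parameterizations would require further analysis.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A PROOF OF THE RECOVERY THEOREM

### A.1 Proof of Lemma 1

*Proof.* Changing signs in the eigenbasis, we may assume that $f_i=u_i$ for $i<j$. Hold these features fixed and write

$$f_j=\sum_{m=1}^n a_mu_m,\qquad y_m=\beta_{jm}\quad(m\le j),\qquad \theta=y_j+2b\,(|a|^2-1),$$

where $|a|^2=\sum_m a_m^2$. Since $c_{jm}=a_m$ for $m<j$, stage $j$ of (2) reads

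$$\begin{aligned}
\dot a_m&=-(2\lambda_m+\theta+2b)\,a_m-y_m, &\qquad \dot y_m&=a_m &\qquad&(m<j),\\
\dot a_j&=-(2\lambda_j+\theta)\,a_j, & \dot y_j&=|a|^2-1,\\
\dot a_m&=-(2\lambda_m+\theta)\,a_m &&&&(m>j).
\end{aligned}$$

At the equilibrium, therefore, $a_m=y_m=0$ for $m<j$, $|a|=1$, and

$$\theta=y_j=-2\lambda_r\quad\text{whenever } a_r\ne0. \tag{4}$$

*Suppose $a_j=0$.* Then stage $j$ is not correct, and $a_r\neq0$ for some $r>j$. Because $a_j=0$, the row of $J_j$ belonging to $\dot a_j=-(2\lambda_j+\theta)a_j$ vanishes off the diagonal. Its diagonal entry is thus an eigenvalue. By (4) and (1), this entry is $2(\lambda_r-\lambda_j)>0$.

*Suppose $a_j\ne0$.* Then (4) and (1) give $y_j=-2\lambda_j$ and $a_r=0$ for all $r>j$, so stage $j$ is correct. Choose the sign of $u_j$ so that $a_j=1$. For $m\neq j$, the variation of $\theta$ does not enter the linearized equation for $a_m$, since it is multiplied by $a_m=0$. Also, the differential of $|a|^2$ is $2\,da_j$. Hence $J_j$ is the direct sum, over $m=1,\dots,n$, of

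$$\begin{pmatrix}-2(b+\lambda_m-\lambda_j)&-1\\1&0\end{pmatrix}\ \ (m<j),\qquad
\begin{pmatrix}-4b&-1\\2&0\end{pmatrix}\ \ (m=j),\qquad
-2(\lambda_m-\lambda_j)\ \ (m>j).$$

The scalars are negative by (1). The matrices have positive determinant, and they have negative trace because $b>\lambda_k\ge\lambda_j\ge\lambda_m\ge0$ for $m\le j$. So $J_j$ is Hurwitz. □

### A.2 Proof of Theorem 1

*Proof.* Since $\lambda_k\le2$, it suffices to treat $b>\lambda_k$. In (2), $\dot z_j$ depends only on $z_1,\dots,z_j$. The Jacobian is therefore block triangular, and its eigenvalues are those of $J_1,\dots,J_k$.

Substitution in (2) shows that $z^\varepsilon$ is an equilibrium. By Lemma 1 every $J_j$ is Hurwitz there, so $z^\varepsilon$ is locally asymptotically stable. Any other equilibrium has a first stage $j$ that is not correct, and then $J_j$ has a positive eigenvalue by Lemma 1. □

## B PROOF OF THE GLOBAL RESULT

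This appendix is not needed for Theorem 1. Write $v\otimes v$ for the operator $g\mapsto\langle v,g\rangle v$, and $\|\cdot\|_F$ for the Frobenius norm in an orthonormal basis. We use two classical results.

**Low-rank approximation** (Eckart & Young, 1936). Let $M=\sum_m w_m\,u_m\otimes u_m$ with $w_1\ge\dots\ge w_n\ge0$ and $w_k>w_{k+1}$. If $\operatorname{rank}X\le k$, then $\|M-X\|_F^2\ge\sum_{m>k}w_m^2$, with equality only for $X=\sum_{m\le k}w_m\,u_m\otimes u_m$.

**LaSalle's principle** (Khalil, 2002, Theorem 4.4). Let $K$ be a compact, forward invariant set of a $C^1$ vector field, and let $V$ be $C^1$ near $K$ with $\dot V\le0$ on $K$. Then every solution starting in $K$ approaches the largest invariant subset of $K\cap\{\dot V=0\}$.

*Proof of Theorem 2.* **The minors keep their signs.** Put $\theta_{ji}=\beta_{ji}+2bc_{ji}$ for $i\le j$. By (2), the matrix $A=(\langle u_m,f_i\rangle)_{m,i\le j}$ satisfies

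$$\dot A=-2\operatorname{diag}(\lambda_1,\dots,\lambda_j)A-AT,$$

where $T$ is upper triangular with $T_{il}=\theta_{li}$ for $i\le l$. Jacobi's formula gives

$$\dot\Delta_j=-\Delta_j\sum_{i\le j}(2\lambda_i+\theta_{ii}). \tag{5}$$

Thus $\Delta_j$ stays positive, negative or zero along a solution. Since $\Delta_j=\varepsilon_1\cdots\varepsilon_j$ at $z^\varepsilon$, condition (3) is necessary. Moreover, solutions cannot leave the open set $\Omega$ of points $(f,\beta)$ whose minors have the signs in (3).

**A Lyapunov function.** Let $w_m=b-\lambda_m>0$, and define on $\Omega$

$$V=\sum_{j\le k}w_j\Big(\|f_j\|^2+\sum_{i\le j}(\beta_{ji}-\beta_{ji}^\star)^2-\log\frac{\Delta_j^2}{\Delta_{j-1}^2}\Big).$$

By (2) and (5), the three terms in the bracket, taken with their signs, have derivatives

$$-4\langle f_j,Hf_j\rangle-2\theta_{jj}-2\sum_{i\le j}\theta_{ji}c_{ji},\qquad
4\lambda_jc_{jj}+2\sum_{i\le j}\beta_{ji}c_{ji},\qquad
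4\lambda_j+2\theta_{jj}.$$

Adding them gives $\dot V=-4R$, where

$$R=\sum_{j\le k}w_j\Big(\langle f_j,(H-\lambda_jI)f_j\rangle+b\sum_{i\le j}c_{ji}^2\Big).$$

**The sign of $R$.** Take $M=bI-H$ and $X=\sum_{j\le k}w_j\,f_j\otimes f_j$. Expanding the square and using $M=w_jI-(H-\lambda_jI)$, we obtain

$$\begin{aligned}
E&:=\|M-X\|_F^2-\sum_{m>k}w_m^2\\
&=\sum_jw_j^2-2\sum_jw_j\langle f_j,Mf_j\rangle+\sum_{i,j}w_iw_j\langle f_i,f_j\rangle^2\\
&=2\sum_jw_j\langle f_j,(H-\lambda_jI)f_j\rangle+\sum_jw_j^2c_{jj}^2+2\sum_{i<j}w_iw_jc_{ji}^2,
\end{aligned}$$

with $i,j\le k$ in all sums. Consequently,

$$2R=E+\sum_jw_j(b+\lambda_j)c_{jj}^2+2\sum_{i<j}w_j\lambda_ic_{ji}^2.$$

The low-rank bound gives $E\ge0$, so $R\ge0$.

If $R=0$, then $\|f_j\|=1$ for all $j$ and $X=\sum_{j\le k}w_j\,u_j\otimes u_j$. Computing $\|X\|_F^2$ from both expressions for $X$ gives $\sum_{i,j}w_iw_j\langle f_i,f_j\rangle^2=\sum_jw_j^2$, so the $f_j$ are orthonormal. Hence $Xf_j=w_jf_j$. Since $w_j$ is a simple eigenvalue of $X$, we get $f_j=\pm u_j$. Within $\Omega$ this means $f_j=\varepsilon_ju_j$.

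**Convergence.** Given $z(0)\in\Omega$, let $K=\{z\in\Omega:V(z)\le V(z(0))\}$. The logarithmic part of $V$ equals $-\sum_jv_j\log\Delta_j^2$, where $v_j=w_j-w_{j+1}>0$ for $j<k$ and $v_k=w_k>0$. With $N=\sum_j\|f_j\|^2$, Hadamard's inequality gives $\Delta_j^2\le N^j$. Therefore

$$V\ge w_k\big(N+|\beta-\beta^\star|^2\big)-\Big(\sum_j j\,v_j\Big)\log N,$$

and $K$ is bounded. Each term $-v_j\log\Delta_j^2$ is then bounded below on $K$. Their sum is at most $V(z(0))$, so each is also bounded above. Thus the minors stay away from zero on $K$, and $K$ is compact.

The solution remains in $K$, so it exists for all $t\ge0$. On an invariant subset of $K\cap\{R=0\}$, the features are constantly $f_j=\varepsilon_ju_j$, and $\dot f=0$ in (2) forces $\beta=\beta^\star$. By LaSalle's principle, the solution converges to $z^\varepsilon$. □
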